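# Generic First-Order Characterizations of Exact Penalization at Non-Sharp Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meng and Yang characterized exact local sharp minima of a penalty function by the subderivative and the regular subdifferential of the penalty term. We show that, for almost every linear perturbation of a $C^{1,1}$ objective, the same two objects decide exactness at all local minima, sharp or not, and that the least exact penalty parameter is given by the gauge of the regular subdifferential. The constraints are not perturbed, no constraint qualification is assumed, and KKT multipliers need not exist. The result holds for a class of penalty terms that contains all semialgebraic ones. It holds for the $\ell_p$ penalty function when the constraints have Hölder smoothness of order $2$ for $p\in(\frac12,1]$, of order $4$ for $p\in(\frac13,\frac12]$, and of order $2/p$ for $p\in(0,\frac13]$. Counterexamples show that each of these orders is optimal. In particular, for $C^{3,1}$ constraints the generalized Guignard constraint qualification makes the $\ell_{1/2}$ penalty function exact for almost every perturbation, and this fails for $C^{3,\alpha}$ constraints with any $\alpha<1$.

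**Keywords:** exact penalization · lower order penalty function · subderivative · regular subdifferential · generic property

**AMS Classification** 49J52 · 90C30 · 90C31

## 1 Introduction

Exact penalization replaces a constrained problem by an unconstrained one with the same local minimum. Exactness is usually derived from an error bound or a second-order sufficient condition, and it is equivalent to a calmness property of the problem; see [3, 4, 8, 10]. We ask when it can be read off from first-order conditions alone.

Consider the nonlinear programming problem
$$\text{(NLP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in C:=\{x\in\mathbb R^n\mid g_i(x)\le0\ (i\in I),\ h_j(x)=0\ (j\in J)\}.$$
Throughout, $I$ and $J$ are finite, the constraint functions are continuous, and $f$ is $C^{1,1}$, that is, $\nabla f$ is locally Lipschitz. A *penalty term* is a function $\phi:\mathbb R^n\to[0,+\infty]$ that vanishes exactly on $C$. The $\ell_p$ penalty function, $0<p\le1$, uses $\phi=S^p$, where
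$$S(x):=\sum_{i\in I}\max\{g_i(x),0\}+\sum_{j\in J}|h_j(x)|.$$
For $x\in C$, the least exact penalty parameter is
$$\operatorname{EPP}(f,\phi,x):=\inf\{\mu>0\mid f+\mu\phi\text{ has a local minimum at }x\},$$
and the penalty function is *exact* at $x$ if this number is finite.

Meng and Yang [12, Theorem 2.2] proved that $f+\mu\phi$ has a local *sharp* minimum at $x$ for some $\mu$ if and only if $\langle\nabla f(x),w\rangle>0$ for all nonzero $w$ in the kernel of the subderivative $d\phi(x)$. The dual form of this condition is $-\nabla f(x)\in\operatorname{int}(\operatorname{pos}\widehat\partial\phi(x))$, and the infimum of such $\mu$ is then the gauge $\gamma_{\widehat\partial\phi(x)}(-\nabla f(x))$. They deduced that, at a local sharp minimum, the Guignard constraint qualification (GCQ) makes the $\ell_1$ penalty function exact, and that a generalized version (g-GCQ) does the same for $\ell_{1/2}$.

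At an arbitrary local minimum, Fermat's rule still shows that
$$\langle\nabla f(x),w\rangle\ge0\quad\forall w\in\ker d\phi(x)\tag{1}$$
is necessary for exactness (cf. [11]), and that
$$\operatorname{EPP}(f,\phi,x)\ge\gamma_{\widehat\partial\phi(x)}(-\nabla f(x)).\tag{2}$$
But (1) is not sufficient, and (2) can be strict. For instance, minimize $x_2+\frac12x_1^2$ subject to $-x_2-x_1^2\le0$ and $-x_2^3\le0$. The origin is the unique solution and satisfies the GCQ, and the gauge for $\phi=S$ equals $1$. At $(t,-t^2)$ the $\ell_p$ penalty function equals $-\frac12t^2+\mu|t|^{6p}$, so it is not exact for any $p>\frac13$.

Is sharpness essential to the first-order theory, or are such examples accidents of the objective? To make the question precise, put
$$f_v(x):=f(x)-\langle v,x\rangle,$$
and let $(\mathrm{NLP}_v)$ be the problem of minimizing $f_v$ over $C$. The constraints and $\phi$ stay fixed, so their degeneracy is preserved.

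Theorem 2.1 shows that, for almost every $v$ and at every local minimum of $(\mathrm{NLP}_v)$, condition (1) for $f_v$ is sufficient for exactness and (2) is an equality. It assumes that $\phi$ is *tame to second order* (Definition 2.1). Theorem 3.1 gives the same conclusions for $\phi=S^p$ when the constraints have Hölder smoothness of order
$$s(p):=\begin{cases}2&\text{if }\frac12<p\le1,\\ 4&\text{if }\frac13<p\le\frac12,\\ 2/p&\text{if }0<p\le\frac13.\end{cases}\tag{3}$$
Theorem 3.3 shows that $s(p)$ cannot be lowered for any $p$, if the dimension is unrestricted. For example, the test for $p=\frac12$ involves only two derivatives of the constraints, yet its validity requires smoothness of order four.

The closest earlier results are of two kinds. The first kind concerns a given objective. Dolgopolik [4, Theorem 2.3] expresses the least exact parameter through the upper limit of $(f(x)-f(y))/\phi(y)$ over infeasible $y\to x$, and Kruger, López, Yang and Zhu [9] study Hölder sharp minimizers of penalty functions by means of Hölder derivatives. Our formula uses the objective only through $\nabla f_v(x)$.

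The second kind is generic. Spingarn and Rockafellar [15], and Drusvyatskiy, Ioffe and Lewis [7, Section 5], perturb the constraints as well as the objective. This restores a constraint qualification, and so removes the degeneracy for which lower order penalties are designed. For linear perturbations alone, [7, Corollaries 4.3 and 4.8] show that critical points of a semialgebraic function are generically proximal, strictly complementary and situated on an identifiable manifold. For semialgebraic $f$ and $\phi$, those results can replace part of our argument. Under smooth constraints, however, $C$ can be any closed set, and such a manifold need not exist. To our knowledge, the generic sufficiency of (1) for lower order penalties, the corresponding gauge formula and the threshold (3) are new.

Section 2 treats general penalty terms. Section 3 contains the applications to $\ell_p$ and the counterexamples, and Section 4 concludes.

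Our notation follows [12, 14]. We write $B_t(x)$ for the closed Euclidean ball and $T_C(x)$ for the tangent cone. For a set $M$, we write $M^*$ for its polar cone, $\operatorname{ri}M$ for its relative interior, $d_M$ for the distance to it, and $\operatorname{pos}M:=\{\lambda a\mid\lambda\ge0,\ a\in M\}$. If $M$ is convex and contains $0$, its gauge is $\gamma_M(u):=\inf\{\lambda\ge0\mid u\in\lambda M\}$, with $\inf\emptyset=+\infty$. For $x\in C$,
$$d\phi(x)(w)=\liminf_{t\downarrow0,\ w'\to w}\frac{\phi(x+tw')}{t},\qquad \widehat\partial\phi(x)=\{a\mid\langle a,w\rangle\le d\phi(x)(w)\ \ \forall w\}.$$
The function $d\phi(x)$ is nonnegative, lower semicontinuous and positively homogeneous. Its zero set $\ker d\phi(x)$ contains $T_C(x)$, so
$$\operatorname{pos}\widehat\partial\phi(x)\subset[\ker d\phi(x)]^*\subset T_C(x)^*.\tag{4}$$
A function $\psi$ has *second-order growth* at $x$ if $\psi(y)\ge\psi(x)+\alpha\|y-x\|^2$ for some $\alpha>0$ and all $y$ near $x$. For $s=k+\alpha$, with $k\ge1$ an integer and $0<\alpha\le1$, we let $\mathrm{Lip}^s:=C^{k,\alpha}$ be the class of $C^k$ functions whose $k$th derivatives are locally $\alpha$-Hölder. Thus $C^2\subset\mathrm{Lip}^2$ and $C^4\subset\mathrm{Lip}^4$. "Almost every" refers to Lebesgue measure.

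*Definable* means definable, with real parameters, in a fixed o-minimal expansion of the real field. Semialgebraic sets are definable, and first-order formulas preserve definability. In Section 3 we use the real exponential field [16], in which every function $t\mapsto t^p$ is definable. We need three standard facts [5, 6].

- **(D1)** A definable function $(0,\varepsilon)\to\mathbb R$ has a finite or infinite limit at $0$.
- **(D2)** If $G\subset\mathbb R^k$ is definable and nonempty, then $\dim\operatorname{bd}G<k$ and $\dim(\operatorname{cl}G\setminus G)<\dim G$.
- **(D3)** A definable subset of $\mathbb R^N\times\mathbb R^n$ is a finite union of $C^1$ submanifolds, on each of which the projection to $\mathbb R^N$ has constant rank.

## 2 Primal and Dual Characterizations of Generic Exactness

Let
$$\mathcal M:=\{(v,x)\mid x\text{ is a local minimum of }(\mathrm{NLP}_v)\}.$$
Our first lemma says that, for almost every $v$, a property of a pair $(v,x)\in\mathcal M$ is shared by nearby pairs in every direction, provided that it belongs to a countable list fixed in advance. Applying Alexandrov's theorem to a value function is a familiar way to obtain generic second-order growth; see, e.g., [2].

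**Lemma 2.1** *Let $\mathscr E$ be a countable family of subsets of $\mathcal M$. There is a null set $\mathcal N\subset\mathbb R^n$ such that every $(v,x)\in\mathcal M$ with $v\notin\mathcal N$ admits a symmetric positive semidefinite matrix $A$ with the following property. Whenever $(v,x)\in\mathcal E\in\mathscr E$, there are pairs $(v_\zeta,x_\zeta)\in\mathcal E$, indexed by $\zeta\in\mathbb R^n$, such that, as $\zeta\to0$,*
$$\begin{gathered}v_\zeta=v+\zeta+o(\|\zeta\|),\qquad x_\zeta=x+A\zeta+o(\|\zeta\|),\\ f_v(x_\zeta)=f_v(x)+\tfrac12\langle A\zeta,\zeta\rangle+o(\|\zeta\|^2).\end{gathered}\tag{5}$$

**Proof.** Enumerate as $K_1,K_2,\dots$ the nonempty intersections of $C$ with closed balls of rational center and radius. Let $\mathcal M_k$ consist of the pairs $(v,x)\in\mathcal M$ such that $x\in K_k$ and $x$ minimizes $f_v$ on $K_k$. Then $\mathcal M=\bigcup_k\mathcal M_k$. The function $\psi_k(v):=\max_{y\in K_k}(-f_v(y))$ is finite and convex, and
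$$\psi_k(v)=-f_v(x),\quad x\in\partial\psi_k(v)\qquad\forall(v,x)\in\mathcal M_k.\tag{6}$$
By the theorems of Alexandrov and Mignot (see [13]), for almost every $v$ the function $\psi_k$ is differentiable at $v$ and there is a symmetric positive semidefinite $A$ with
$$\begin{aligned}\psi_k(v+\zeta)&=\psi_k(v)+\langle\nabla\psi_k(v),\zeta\rangle+\tfrac12\langle A\zeta,\zeta\rangle+o(\|\zeta\|^2),\\ \partial\psi_k(v+\zeta)&\subset\nabla\psi_k(v)+A\zeta+o(\|\zeta\|)B_1(0).\end{aligned}\tag{7}$$
For $\mathcal E\in\mathscr E$, let $V$ be the projection of $\mathcal E\cap\mathcal M_k$ to the $v$-space. If $V\neq\emptyset$, the Lipschitz function $d_V$ is differentiable almost everywhere and attains its minimum at each point of $V$. Hence
$$d_V(v+\zeta)=o(\|\zeta\|)\tag{8}$$
for all $v\in V$ outside a null set. This does not require $V$ to be measurable. Let $\mathcal N$ be the union of the exceptional sets in (7) and (8) over all $k$ and $\mathcal E$.

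Given $(v,x)\in\mathcal M$ with $v\notin\mathcal N$, fix $k$ with $(v,x)\in\mathcal M_k$ and take $A$ from (7). If $(v,x)\in\mathcal E$, then (8) provides $(v_\zeta,x_\zeta)\in\mathcal E\cap\mathcal M_k$ with $v_\zeta=v+\zeta+o(\|\zeta\|)$. The expansion of $x_\zeta$ follows from (6) and (7). So does the last expansion, since $f_v(x_\zeta)=-\psi_k(v_\zeta)+\langle v_\zeta-v,x_\zeta\rangle$. $\square$

**Definition 2.1** *A penalty term $\phi$ is tame to second order if the following two conditions hold.*

**(T1)** *There are a locally Lipschitz map $\Theta:\mathbb R^n\to\mathbb R^N$ and a definable function $H:\mathbb R^N\times\mathbb R^n\to[0,+\infty]$ such that $d\phi(x)=H(\Theta(x),\cdot)$ for all $x\in C$.*

**(T2)** *For each $x\in C$ there are a definable function $\phi_x:\mathbb R^n\to[0,+\infty]$ and $L>0$ such that, for all $y$ near $x$,*
$$\phi_x(y)-L\|y-x\|^2\le\phi(y)\le\phi_x(y)+L\|y-x\|^2.$$

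Every definable penalty term qualifies, with $\Theta(x)=x$ and $\phi_x=\phi$. In general, none of $C$, $\Theta$ and $f$ has to be definable.

Fix such a $\phi$. Define set-valued maps with definable graphs by
$$\Gamma_1(\vartheta):=\{w\mid H(\vartheta,w)=0\}^*,\qquad\Gamma_2(\vartheta):=\operatorname{pos}\{a\mid\langle a,w\rangle\le H(\vartheta,w)\ \forall w\}.$$
At $\vartheta=\Theta(x)$ their values are $[\ker d\phi(x)]^*$ and $\operatorname{pos}\widehat\partial\phi(x)$. Decompose both graphs into manifolds as in (D3).

For $(v,x)\in\mathcal M$ and $\mu>0$, write
$$u=u(v,x):=-\nabla f_v(x),\qquad D^\mu_{v,x}(y):=f_v(x)-f_v(y)-\mu\phi(y).$$
Thus $D^\mu_{v,x}(y)$ is the decrease of the penalty function from $x$ to $y$. Since $f$ is $C^{1,1}$,
$$D^\mu_{v,x}(y)=\langle u,y-x\rangle-\mu\phi(y)+O(\|y-x\|^2),\tag{9}$$
uniformly in $v$ and in $x,y$ from a bounded set. For two pairs, direct substitution gives
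$$D^\mu_{v,x}(y)=D^\mu_{v',x'}(y)+f_v(x)-f_v(x')-\langle v'-v,y-x'\rangle.\tag{10}$$

We apply Lemma 2.1 to the family consisting of $\mathcal M$ and the sets
$$\begin{aligned}\mathcal E_1(Z)&:=\{(v,x)\in\mathcal M\mid(\Theta(x),u(v,x))\in Z\},\\ \mathcal E_2(\mu,W,r)&:=\{(v,x)\in\mathcal M\mid\mu\phi(x+z)\ge\langle u(v,x),z\rangle\ \ \forall z\in W\cap B_{1/r}(0)\},\\ \mathcal E_3(\mu,\kappa,r)&:=\{(v,x)\in\mathcal M\mid\textstyle\sup_{B_t(x)}D^\mu_{v,x}>\kappa t^2\ \ \forall t\in(0,1/r]\},\\ \mathcal E_4(\mu,r)&:=\{(v,x)\in\mathcal M\mid D^\mu_{v,x}(y)\le r\|y-x\|^2\ \ \forall y\in B_{1/r}(x)\}.\end{aligned}$$
Here $Z$ runs through the manifolds just chosen, $W$ through the coordinate subspaces of $\mathbb R^n$, $\mu$ through the positive rationals, and $\kappa,r$ through the positive integers. Call $(v,x)\in\mathcal M$ *typical* if $v$ is outside the resulting null set. For a typical pair, let $A$ be its matrix and let $T$ be the range of $A$.

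The next three lemmas lead from (1) to second-order growth. The first will make the inequality in (1) strict off $T$.

**Lemma 2.2** *Let $(v,x)$ be typical. Then $T_C(x)^*\subset T^\perp$. If either of the cones $[\ker d\phi(x)]^*$ and $\operatorname{pos}\widehat\partial\phi(x)$ contains $u$, then that cone is a neighborhood of $u$ in $T^\perp$.*

**Proof.** By (5) with $\mathcal E=\mathcal M$, we have $T\subset T_C(x)$. So all three cones in (4) lie in $T^\perp=\ker A$.

Suppose that $u\in\Gamma_i(\Theta(x))$, and choose a manifold $Z$ from the decomposition of the graph of $\Gamma_i$ that contains $(\Theta(x),u)$. Use (5) with $\mathcal E=\mathcal E_1(Z)$. For $\zeta\in\ker A$ we have $x_{t\zeta}=x+o(t)$ as $t\downarrow0$. Since $\Theta$ and $\nabla f$ are locally Lipschitz,
$$Z\ni\big(\Theta(x_{t\zeta}),\,v_{t\zeta}-\nabla f(x_{t\zeta})\big)=(\Theta(x),u)+t(0,\zeta)+o(t).$$
Hence $(0,\zeta)$ is tangent to $Z$. By the constant rank theorem, the fiber $\{a\mid(\Theta(x),a)\in Z\}$ is a $C^1$ manifold whose tangent space at $u$ contains $T^\perp$. This fiber is contained in $\Gamma_i(\Theta(x))\subset T^\perp$, so it is a neighborhood of $u$ in $T^\perp$. $\square$

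The second lemma is the main step. It passes from an inequality on one slice through $x$ to an estimate on a full neighborhood. The slices through nearby minimizers need not cover a neighborhood of $x$, and (T2) is used to control the gaps between them.

**Lemma 2.3** *Let $(v,x)\in\mathcal E_2(\mu,W,r)$ be typical, with $W\oplus T=\mathbb R^n$. Then $(v,x)\in\mathcal E_4(\mu,r')$ for some $r'$.*

**Proof.** If $T=\{0\}$, this follows from (9). Let $k:=\dim T\ge1$, and let $\pi$ be the projection onto $T$ along $W$. Put
$$D:=D^\mu_{v,x},\qquad D_0(y):=\langle u,y-x\rangle-\mu\phi_x(y).$$
The function $D_0$ is definable. By (9) and (T2), we can choose a Lipschitz constant $L$ of $\nabla f$ near $x$ so large that, near $x$,
$$D_0(y)-L\|y-x\|^2\le D(y)\le D_0(y)+L\|y-x\|^2.\tag{11}$$

Let $\lambda>0$ be the norm of the inverse of $A|_T$. Given $e\in T$ with $\|e\|<1$, choose $\zeta\in T$ with $A\zeta=e$, so that $\|\zeta\|\le\lambda$. For any member $\mathcal E$ of our family containing $(v,x)$, write $(v_t,x_t)\in\mathcal E$ for the pair with index $t\zeta$ in (5). Then $x_t=x+te+o(t)$. For $y\in B_{2t}(x)$,
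$$|f_v(x)-f_v(x_t)|+|\langle v_t-v,y-x_t\rangle|\le\tfrac12\lambda t^2+3\lambda t^2+o(t^2).$$
It follows from (10) that, for all small $t>0$,
$$D^\mu_{v_t,x_t}(y)-4\lambda t^2\le D(y)\le D^\mu_{v_t,x_t}(y)+4\lambda t^2\qquad\forall y\in B_{2t}(x).\tag{12}$$
How small $t$ must be depends on $e$ and $\mathcal E$, but $\lambda$ does not.

*Step 1: a bound on many slices.* Put $R:=13L+4\lambda$ and consider the definable set
$$G:=\{(t,\xi)\in(0,\infty)\times T\mid D_0(x+tw)\le Rt^2\text{ whenever }\|w\|\le2\text{ and }\pi w=\xi\}.$$
Take $\mathcal E=\mathcal E_2(\mu,W,r)$. If $t$ is small and $y\in B_{2t}(x)\cap(x_t+W)$, then $\|y-x_t\|\le3t$, and so $D^\mu_{v_t,x_t}(y)\le9Lt^2$. By (11) and (12), $D_0(y)\le Rt^2$. This means that $(t,\pi(x_t-x)/t)\in G$. Consequently,
$$(0,e)\in\operatorname{cl}G\qquad\text{for all }e\in T\text{ with }\|e\|<1.\tag{13}$$

*Step 2: a bound on a solid cone.* Let $\Sigma$ be the part of the boundary of $G$ in $\mathbb R\times T$ on which $t>0$. By (D2), $\dim\Sigma\le k$, and $\operatorname{cl}\Sigma\cap(\{0\}\times T)$ is empty or has dimension less than $k$. We can therefore fix $e\in T$ with $\|e\|<1$, and $\varepsilon\in(0,1)$, such that
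$$(0,\varepsilon)\times\{\xi\in T\mid\|\xi-e\|<\varepsilon\}$$
does not meet $\Sigma$. This connected set meets $G$ by (13), so it is contained in $G$. Put $\eta:=\varepsilon/(3\|\pi\|)$. If $\|w-e\|\le2\eta$, then $\|w\|\le2$ and $\|\pi w-e\|<\varepsilon$. By (11), for all small $t>0$,
$$D(y)\le(R+4L)t^2\qquad\forall y\in B_{2\eta t}(x+te).\tag{14}$$

*Step 3: a bound in all directions.* We must show that $\beta(t):=t^{-2}\sup_{B_t(x)}D$ stays bounded as $t\downarrow0$. Suppose that it does not. By (11), $\beta(t)$ differs by at most $L$ from the definable function $t^{-2}\sup_{B_t(x)}D_0$. Hence (D1) gives $\beta(t)\to+\infty$.

Choose an integer $\kappa$ with $\kappa\eta^2>R+4L+4\lambda$. Then $(v,x)\in\mathcal E_3(\mu,\kappa,r'')$ for some $r''$. Take the pairs $(v_t,x_t)$ in this set that correspond to the vector $e$ of Step 2. For small $t$ there is a point
$$y_t\in B_{\eta t}(x_t)\subset B_{2\eta t}(x+te)\subset B_{2t}(x)$$
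with $D^\mu_{v_t,x_t}(y_t)>\kappa\eta^2t^2$. By (12), $D(y_t)>(R+4L)t^2$, which contradicts (14). $\square$

**Lemma 2.4** *If $(v,x)\in\mathcal E_4(\mu,r)$ is typical, then $f_v+\mu\phi$ has second-order growth at $x$.*

**Proof.** Put $\varepsilon:=1/(2r)$. For $y$ near $x$, let $\zeta:=(A+\varepsilon\,\mathrm{Id})^{-1}(y-x)$, and take $(v_\zeta,x_\zeta)\in\mathcal E_4(\mu,r)$ as in (5). Then $y-x_\zeta=\varepsilon\zeta+o(\|\zeta\|)$, and (10) gives
$$D^\mu_{v,x}(y)\le r\varepsilon^2\|\zeta\|^2-\tfrac12\langle A\zeta,\zeta\rangle-\varepsilon\|\zeta\|^2+o(\|\zeta\|^2)\le-\tfrac\varepsilon2\|\zeta\|^2+o(\|\zeta\|^2).$$
Since $\|\zeta\|\ge\|y-x\|/(\|A\|+\varepsilon)$, the assertion follows. $\square$

**Theorem 2.1** *Let $f$ be $C^{1,1}$ and let $\phi$ be tame to second order. For almost every $v\in\mathbb R^n$, the following properties are equivalent at every local minimum $x$ of $(\mathrm{NLP}_v)$:*

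**(a)** *$f_v+\mu\phi$ has a local minimum at $x$ for some $\mu>0$.*

**(b)** *$f_v+\mu\phi$ has second-order growth at $x$ for some $\mu>0$.*

**(c)** *$\langle\nabla f_v(x),w\rangle\ge0$ for all $w\in\ker d\phi(x)$.*

**(d)** *$-\nabla f_v(x)\in\operatorname{ri}(\operatorname{pos}\widehat\partial\phi(x))$.*

*Moreover, for these $v$ and $x$,*
$$\operatorname{EPP}(f_v,\phi,x)=\gamma_{\widehat\partial\phi(x)}(-\nabla f_v(x))=\sup\{-\langle\nabla f_v(x),w\rangle\mid d\phi(x)(w)\le1\},\tag{15}$$
*and second-order growth holds for every $\mu$ greater than this value.*

**Proof.** Let $(v,x)$ be typical and put $\gamma:=\gamma_{\widehat\partial\phi(x)}(u)$. For $\mu>0$, the inclusion $u\in\mu\widehat\partial\phi(x)$ means that $\langle u,\cdot\rangle\le\mu\,d\phi(x)$. By homogeneity, this gives the second equality in (15).

Clearly (b) implies (a). If (a) holds, then $u\in\mu\widehat\partial\phi(x)$, and Lemma 2.2 gives (d). By (4), (d) implies (c). If (c) fails, then $\gamma=+\infty$ by (4), and (15) follows from (2).

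Assume (c). Let $w\in\ker d\phi(x)\setminus T$, and let $w'\ne0$ be its orthogonal projection onto $T^\perp$. By Lemma 2.2, $u+\varepsilon w'\in[\ker d\phi(x)]^*$ for small $\varepsilon>0$. Therefore
$$\langle u,w\rangle<0\qquad\forall w\in\ker d\phi(x)\setminus T.\tag{16}$$
Choose a coordinate subspace $W$ complementary to $T$. We now argue on $x+W$ as for a sharp minimum. Consider the condition
$$\mu\,d\phi(x)(w)>\langle u,w\rangle\qquad\forall w\in W\setminus\{0\}.\tag{17}$$
By (16), the lower semicontinuous function $d\phi(x)$ is positive on the compact set $\{w\in W\mid\|w\|=1,\ \langle u,w\rangle\ge0\}$. So (17) holds for all large $\mu$. It also holds for every $\mu>\gamma$: use (16) if $d\phi(x)(w)=0$, and otherwise use $\langle u,w\rangle\le\mu'\,d\phi(x)(w)$ with $\gamma<\mu'<\mu$.

Let $\mu>0$ be a rational number satisfying (17). Then $(v,x)\in\mathcal E_2(\mu,W,r)$ for some $r$. Otherwise there would be $z_k\to0$ in $W\setminus\{0\}$ with $\mu\phi(x+z_k)<\langle u,z_k\rangle$, and a cluster point of $z_k/\|z_k\|$ would violate (17). By Lemmas 2.3 and 2.4, $f_v+\mu\phi$ has second-order growth at $x$. This proves (b).

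Growth persists when $\mu$ increases, so it holds for every real $\mu>\gamma$. Together with (2), this proves (15). $\square$

**Remark 2.1** If $T=\{0\}$, Lemma 2.2 turns (d) into the interior condition of [12, Theorem 2.2]. In general, (17) says that the penalty function has a sharp minimum on a slice transversal to $T$. Lemmas 2.3 and 2.4 show that, for typical pairs, the remaining directions require no increase of the penalty parameter.

## 3 Applications to the $\ell_p$ Penalty Functions

### 3.1 Generic Exactness without Constraint Qualifications

**Proposition 3.1** *If $0<p\le1$ and all $g_i,h_j$ belong to $\mathrm{Lip}^{2/p}$, then $S^p$ is tame to second order.*

**Proof.** We use the inequality $|a^p-b^p|\le|a-b|^p$ for $a,b\ge0$. Let $S_x$ be obtained from $S$ by replacing each constraint function with its Taylor polynomial at $x$ of degree $\lceil2/p\rceil-1$. Then $|S(y)-S_x(y)|=O(\|y-x\|^{2/p})$, so (T2) holds with $\phi_x=S_x^p$.

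For (T1), put $k:=\lfloor1/p\rfloor\geq1$. Since $2/p\ge k+1$, the constraint functions are $C^{k,1}$. Hence the vector $\Theta(x)$ of all their partial derivatives of orders $0,\dots,k$ is locally Lipschitz. Substituting the Taylor polynomials of degree $k$ in $S(x+z)$ gives an expression $\widetilde S(\Theta(x),z)$ with $\widetilde S$ semialgebraic, and
$$|S^p(x+z)-\widetilde S^p(\Theta(x),z)|=O(\|z\|^{(k+1)p})=o(\|z\|).\tag{18}$$
So (T1) holds with $H(\vartheta,w):=\liminf_{t\downarrow0,\,w'\to w}\widetilde S^p(\vartheta,tw')/t$. $\square$

For $x\in C$, let $I(x)$ be the set of active inequality indices, and put
$$L_C(x):=\{w\mid\langle\nabla g_i(x),w\rangle\le0\ (i\in I(x)),\ \langle\nabla h_j(x),w\rangle=0\ (j\in J)\}.$$
Let $\mathrm{KKT}_0(x)$ be the set of vectors $\rho$, indexed by $I(x)\cup J$, with $\rho_i\ge0$ for $i\in I(x)$ and $\sum_i\rho_i\nabla g_i(x)+\sum_j\rho_j\nabla h_j(x)=0$. For $C^2$ constraints, put
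$$Q_\rho(w):=\sum_{i\in I(x)}\rho_i\langle\nabla^2g_i(x)w,w\rangle+\sum_{j\in J}\rho_j\langle\nabla^2h_j(x)w,w\rangle.$$
We recall two facts about $C^2$ constraints from [12, (23) and Proposition 3.1]. First, $dS^{1/2}(x)(w)=+\infty$ off $L_C(x)$, and
$$[dS^{1/2}(x)(w)]^2=\tfrac12\max\{Q_\rho(w)\mid\rho\in\mathrm{KKT}_0(x),\ \|\rho\|_\infty\le1\}\qquad\forall w\in L_C(x).\tag{19}$$
Second, $w\in\ker dS^{1/2}(x)$ if and only if $w\in L_C(x)$ and some $z$ satisfies
$$\begin{aligned}\langle\nabla g_i(x),z\rangle+\langle\nabla^2g_i(x)w,w\rangle&\le0&&\text{for }i\in I(x)\text{ with }\langle\nabla g_i(x),w\rangle=0,\\ \langle\nabla h_j(x),z\rangle+\langle\nabla^2h_j(x)w,w\rangle&=0&&\text{for }j\in J.\end{aligned}\tag{20}$$

Part (a) of the next lemma appears, for $C^2$ data, in the proof of [12, Theorem 3.1].

**Lemma 3.1** *Let $x\in C$ and let the constraint functions belong to $\mathrm{Lip}^{s(p)}$.*

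**(a)** *If $\frac12<p\le1$, then $\ker dS^p(x)=L_C(x)$.*

**(b)** *If $\frac13<p\le\frac12$, then $\ker dS^p(x)=\ker dS^{1/2}(x)$.*

**Proof.** The kernels increase with $p$, because $S\le1$ near $x$. A first-order expansion gives $\ker dS(x)=L_C(x)$. If $w\in L_C(x)$, then $S(x+tw)=O(t^2)$, which proves (a). If $w\in L_C(x)$ and $z$ satisfies (20), then $S(x+tw+\frac12t^2z)=O(t^3)$, which proves (b). $\square$

**Theorem 3.1** *Let $0<p\le1$, let $f$ be $C^{1,1}$, and let all $g_i,h_j$ belong to $\mathrm{Lip}^{s(p)}$, with $s(p)$ as in (3). Then all conclusions of Theorem 2.1 hold for $\phi=S^p$.*

**Proof.** Put $p_0:=2/s(p)\geq p$. By Proposition 3.1, Theorem 2.1 applies to $S^{p_0}$. It remains to treat the case $p<p_0$, in which $p_0\in\{1,\frac12\}$ and $\ker dS^p(x)=\ker dS^{p_0}(x)$ by Lemma 3.1. Let $(v,x)$ be typical for $S^{p_0}$.

If (c) fails for $S^p$, then by (2) and (4) so do (a), (b) and (d), and all terms in (15) are infinite.

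If (c) holds for $S^p$, it holds for $S^{p_0}$. So some function $f_v+\mu_0S^{p_0}$ has second-order growth at $x$. For every $\mu>0$ we have $\mu S^p\ge\mu_0S^{p_0}$ near $x$. This gives (a), (b) and (15), with the value $0$. Finally,
$$\operatorname{pos}\widehat\partial S^{p_0}(x)\subset\operatorname{pos}\widehat\partial S^p(x)\subset T^\perp,$$
and the first cone is a neighborhood of $u$ in $T^\perp$ by Lemma 2.2. This gives (d). $\square$

Substituting (19) in Theorem 3.1 gives an explicit criterion for the square root penalty. It involves neither a KKT multiplier nor second derivatives of the objective.

**Corollary 3.1** *Let the constraint functions be $C^{3,1}$. For almost every $v$ and every local minimum $x$ of $(\mathrm{NLP}_v)$, the $\ell_{1/2}$ penalty function is exact at $x$ if and only if the system*
$$\langle\nabla f_v(x),w\rangle<0,\qquad w\in L_C(x),\qquad Q_\rho(w)\le0\quad\forall\rho\in\mathrm{KKT}_0(x)$$
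*has no solution. Moreover, $\operatorname{EPP}(f_v,S^{1/2},x)$ equals*
$$\sup\{-\langle\nabla f_v(x),w\rangle\mid w\in L_C(x),\ Q_\rho(w)\le2\ \text{ for all }\rho\in\mathrm{KKT}_0(x)\text{ with }\|\rho\|_\infty\le1\}.$$

For $C^\infty$ constraints, a single null set serves for all exponents.

**Corollary 3.2** *Let the constraint functions be $C^\infty$. For almost every $v$, every local minimum $x$ of $(\mathrm{NLP}_v)$ and every $p\in(0,1]$, the $\ell_p$ penalty function is exact at $x$ if and only if $-\nabla f_v(x)\in[\ker dS^p(x)]^*$. The set of such $p$ is empty or is an interval $(0,p^*]$ with*
$$p^*\in\{1,\tfrac12\}\cup\big(\mathbb Q\cap(0,\tfrac13]\big).$$

**Proof.** Discard the null sets of Theorem 3.1 for all rational $p$. Let $\Pi:=\{p\in(0,1]\mid u\in[\ker dS^p(x)]^*\}$. Exactness implies $p\in\Pi$, and both exactness and membership in $\Pi$ persist when $p$ decreases. It thus suffices to show that a nonempty $\Pi$ has a rational maximum $p^*$. Lemma 3.1 then excludes $p^*\in(\frac13,\frac12)\cup(\frac12,1)$.

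If $u=0$, then $p^*=1$. Otherwise fix $p_1\in\Pi$, and let $\widetilde S(z)$ be obtained from $S(x+z)$ by substituting Taylor polynomials of degree greater than $1/p_1$. For $0<\varepsilon\le\|u\|$, put
$$m_\varepsilon(t):=\min\{\widetilde S(tw)\mid\|w\|=1,\ \langle u,w\rangle\ge\varepsilon\}.$$
By the estimate in (18) and compactness, an exponent $p\in[p_1,1]$ belongs to $\Pi$ if and only if $\liminf_{t\downarrow0}m_\varepsilon(t)/t^{1/p}>0$ for every $\varepsilon$. In particular, $m_\varepsilon(t)>0$ for small $t>0$.

The function $(\varepsilon,t)\mapsto m_\varepsilon(t)$ is semialgebraic. So each $m_\varepsilon$ satisfies a nontrivial polynomial equation in $(t,m_\varepsilon(t))$, of degree bounded independently of $\varepsilon$. By Puiseux's theorem, $m_\varepsilon(t)\sim c_\varepsilon t^{e(\varepsilon)}$ with $c_\varepsilon>0$, and $e(\varepsilon)\ge1$ because $\widetilde S(z)=O(\|z\|)$. Two distinct monomials of the equation must have the same order in $t$. Hence $e(\varepsilon)$ takes only finitely many values, all rational, and $p^*=1/\max_\varepsilon e(\varepsilon)$. $\square$

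Exceptional objectives can have other thresholds. For the problem of minimizing $-x^2$ subject to $x^3=0$, the largest exact exponent is $\frac23$.

### 3.2 Generic Exactness with Constraint Qualifications

Consider the condition
$$[\ker dS^p(x)]^*=T_C(x)^*.\tag{21}$$
For $p=1$ it is the GCQ, and for $p=\frac12$ it is the g-GCQ of [12, Definition 3.1]. The following is a counterpart of [12, Theorems 3.3 and 3.4] for minima that need not be sharp.

**Theorem 3.2** *Let $0<p\le1$ and let the constraint functions belong to $\mathrm{Lip}^{s(p)}$. For almost every $v$, the following properties are equivalent at every $x\in C$ satisfying (21):*

**(i)** *$x$ is a local minimum of $(\mathrm{NLP}_v)$.*

**(ii)** *$f_v+\mu S^p$ has second-order growth at $x$ for some $\mu>0$.*

**Proof.** Clearly (ii) implies (i). If (i) holds, then $-\nabla f_v(x)\in T_C(x)^*$. By (21) this is property (c), and Theorem 3.1 applies. $\square$

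**Remark 3.1** Condition (21) does not imply an error bound of order $p$. In $\mathbb R^4$, take $f(x)=\frac12\|x\|^2$ and the constraints
$$-x_1\le0,\qquad-x_2\le0,\qquad x_1^2x_2^2\le0,\qquad x_3^2\le0.$$
For $v_1,v_2<0$ and $v_3\ne0$, the minimum $(0,0,0,v_4)$ is not sharp and has no KKT multiplier. The g-GCQ holds there, and the least exact parameter for $\ell_{1/2}$ is $|v_3|$. Yet $d_C=t$ and $S=t^4$ at $(t,t,0,v_4)$ for $t>0$, so no local error bound has exponent greater than $\frac14$.

### 3.3 Optimality of the Smoothness Assumptions

We first construct polynomial systems with a prescribed order of growth. The repeated geometric means below are a standard device in conic modeling; see [1].

**Lemma 3.2** *Let $\theta$ be $1$, $2$, or a dyadic rational with $\theta\ge3$. There are an integer $M\geq0$, a polynomial map $P:\mathbb R^{M+1}\to\mathbb R^{M+1}$, a constant $c>0$ and a curve $z(t)=(t,0,\dots,0)+o(t)$, $t>0$, such that*
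$$P^{-1}(0)=\{0\},\qquad\|P(z)\|_\infty\ge c\|z\|^\theta\ \text{ near }0,\qquad\|P(z(t))\|_\infty=t^\theta.$$

**Proof.** For integer $\theta$, take $M=0$ and $P(z)=z^\theta$. Otherwise write $\theta=k+l/M$, where $k\ge3$ and $l$ are integers, $M$ is a power of $2$, and $0<l<M$. For $0<i<M$, let $j(i)$ be the largest power of $2$ dividing $i$. With $z=(z_0,\dots,z_M)$, put
$$P_0:=z_0^{k-2}z_l^2,\qquad P_i:=z_i^2-z_{i-j(i)}z_{i+j(i)}\quad(0<i<M),\qquad P_M:=z_M^2-z_0^3.$$
Let $\beta_i:=1+i/(2M)$. On the curve $z_i(t):=t^{\beta_i}$ we have $P_0=t^\theta$, and all other $P_i$ vanish.

The indices $i\pm j(i)$ are multiples of $2j(i)$. We may therefore argue by induction, starting with the indices $0,M$ and proceeding in decreasing order of $j(i)$. If $P(z)=0$, this gives $|z_i|=|z_0|^{\beta_i}$ for all $i$, and then $P_0(z)=0$ forces $z=0$.

Suppose that the lower bound fails. Then $P(z)=o(t^\theta)$ along a sequence of nonzero $z\to0$, where $t:=\|z\|$. Since $2\beta_i\le3\le\theta$, the same induction gives $z_i=O(t^{\beta_i})$. Hence $|z_0|/t\to1$. A further induction gives $|z_i|/t^{\beta_i}\to1$ for all $i$. Thus $|P_0(z)|/t^\theta\to1$, a contradiction. $\square$

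**Theorem 3.3** *Let $0<p\le1$ and $1<s<s(p)$. There are a problem (NLP), with a convex quadratic objective and inequality constraints in $\mathrm{Lip}^s$, and a set $V$ of positive measure with the following property. For each $v\in V$, the problem $(\mathrm{NLP}_v)$ has a unique global minimum $x$, and*

**(i)** *$\ker dS^p(x)=T_C(x)$, and properties (c) and (d) of Theorem 2.1 hold for $\phi=S^p$;*

**(ii)** *the $\ell_{p'}$ penalty function is not exact at $x$ for any $p'\in(0,1]$.*

*If $p>\frac13$ or $1/p$ is an integer, one can take $n=2$.*

**Proof.** By (3), there is $\theta$ as in Lemma 3.2 with $s/2<\theta\le1/p$. It can be chosen to be an integer if $p>\frac13$ or $1/p$ is an integer. Take the corresponding $P$, $c$ and $z(t)$, and fix $\sigma$ with
$$\max\{s,\theta\}<\sigma<2\theta.$$

*The constraints.* Starting from $[0,1]$, remove at stage $j=1,2,\dots$ an open interval of length $\delta_j:=2^{-j}(j+1)^{-2}$ from the middle of each of the $2^{j-1}$ remaining intervals. The total length removed is less than $\frac12$. Let $F$ be the complement in $\mathbb R$ of these gaps. Then $F\cap[0,1]$ has positive measure, and for every $j$ each of its points is within $2^{-j}$ of the midpoint of a gap of stage $j$.

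Let $\chi\ge0$ be a $C^\infty$ function that is positive exactly on $(-\frac12,\frac12)$, with $\chi(0)=1$. Put $a=b=0$ on $F$. On a gap with midpoint $m$ and length $\delta$, put
$$a(\xi):=e^{-1/\delta}\chi\Big(\frac{\xi-m}{\delta}\Big),\qquad b(\xi):=\delta^\sigma\chi\Big(\frac{\xi-m}{\delta}\Big).$$
The series of bumps defining $a$ converges in every $C^k$ norm, so $a$ is $C^\infty$. Write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. The bumps defining $b$ vanish outside disjoint intervals and have $C^k$ norms $O(\delta^{\sigma-k})$. Their $k$th derivatives have $\alpha$-Hölder constants $O(\delta^{\sigma-s})$. Hence $b\in\mathrm{Lip}^s$. Since $\chi$ is flat at $\pm\frac12$, we also have $b\le L\,d_F^\sigma$ for some $L$.

Consider, in the variables $(\xi,z)\in\mathbb R\times\mathbb R^{M+1}$, the problem
$$\min\ \tfrac12\xi^2\quad\text{s.t.}\quad a(\xi)\le0,\qquad\pm P_i(z)-b(\xi)\le0\quad(i=0,\dots,M).$$
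Its feasible set is $C=F\times\{0\}$. Let $V$ consist of all $v=(\bar\xi,\nu)$ such that $\bar\xi\in F\cap[0,1]$ is a density point of $F$ and $\nu_0>0$. This set has positive measure. For $v\in V$ and $x:=(\bar\xi,0)$,
$$f_v(\xi,z)-f_v(x)=\tfrac12(\xi-\bar\xi)^2-\langle\nu,z\rangle.$$
So $x$ is the unique global minimum. Since $\bar\xi$ is a density point, $T_C(x)=\mathbb R\times\{0\}$.

*Proof of (i).* Near $x$ we have $S(\xi,z)\ge c\|z\|^\theta-L|\xi-\bar\xi|^\sigma$ and $S^p\ge S^{1/\theta}$. Since $\sigma>\theta$,
$$dS^p(x)(\omega,z)\ge c^{1/\theta}\|z\|\qquad\forall(\omega,z).$$
Together with $T_C(x)\subset\ker dS^p(x)$ and (4), this gives
$$\ker dS^p(x)=T_C(x),\qquad\operatorname{pos}\widehat\partial S^p(x)=\{0\}\times\mathbb R^{M+1}.$$
As $-\nabla f_v(x)=(0,\nu)$, properties (c) and (d) hold.

*Proof of (ii).* Choose the midpoint $\xi_j$ of a gap of stage $j$ with $|\xi_j-\bar\xi|\le2^{-j}$. Put $t_j:=\delta_j^{\sigma/\theta}$ and $y_j:=(\xi_j,z(t_j))$, so that $y_j\to x$. Since $\|P(z(t_j))\|_\infty=\delta_j^\sigma=b(\xi_j)$, we have $S(y_j)=e^{-1/\delta_j}$. Therefore
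$$f_v(y_j)+\mu S^{p'}(y_j)-f_v(x)\le\tfrac12\,4^{-j}-\nu_0t_j+o(t_j)+\mu e^{-p'/\delta_j}.$$
The first term on the right is $o(t_j)$ because $\sigma/\theta<2$, and the last term is also $o(t_j)$. So for every $\mu>0$ the right side is negative for all large $j$. $\square$

**Remark 3.2** For $p=\frac12$ and $3<s<4$, the example has $C^3$ data and satisfies the g-GCQ at $x$. It also satisfies (T1), by the proof of Proposition 3.1. Thus (T2) cannot be dropped from Theorem 2.1. Nor is the $C^2$ smoothness that suffices for sharp minima in [12] enough for Theorem 3.2 with $p=\frac12$.

The assumption on the objective cannot be lowered in the Hölder scale either. For $1<s<\sigma<2$, minimize $f(\xi)=\frac12\xi^2-b(\xi)$, which belongs to $\mathrm{Lip}^s$, subject to the $C^\infty$ constraint $a(\xi)\le0$. For $v\in F\cap[0,1]$ the minimum is $x=v$, and $\nabla f_v(x)=0$, so (c) holds. At the points $\xi_j$ chosen as above, the $\ell_p$ penalty function minus its value at $x$ is at most $\frac124^{-j}-\delta_j^\sigma+\mu e^{-p/\delta_j}$. This is negative for large $j$.

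## 4 Conclusions

For penalty terms that are tame to second order, and for almost every linear perturbation of a $C^{1,1}$ objective, the kernel of the subderivative decides exactness at every local minimum. The gauge of the regular subdifferential then gives the least exact penalty parameter. In this sense the first-order theory of [12] extends from sharp minima to all local minima, including those without KKT multipliers.

For the $\ell_p$ penalty function, the extension holds when the constraints have smoothness of order $s(p)$, and it can fail on a set of perturbations of positive measure at every lower order. The results make no assertion about a prescribed perturbation, and the example in Section 1 shows that an exceptional set cannot be avoided.
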